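\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\operatorname{Reg}^T_{\mathrm{Alt}}}
\newcommand{\Rp}{\overline{\mathcal R}}
\newcommand{\Rx}{\mathcal R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Alternating Regret for Bandits\\ against Adaptive Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

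\begin{document}
\maketitle

\begin{abstract}
We determine the minimax alternating regret of the $d$-armed bandit problem against an adaptive adversary. With full information, the answer was recently shown to be $\Theta(\log d)$, with no growth in the horizon $T$ [Tao, Zheng, 2026; Zhang, 2026]. Under bandit feedback the regret is polynomial in $T$, but it can still be far below $\sqrt T$.

For pseudo-regret, we give matching upper and lower bounds for all $d$ and $T$. The rate is $\Theta(\min\{T,\sqrt{dT}\})$ up to $T=d^3$, as in the standard bandit problem. From then on it is $\Theta(dT^{1/3}\log^{2/3}(2T/d^3))$.

For expected regret against the best arm in hindsight, the rate is $\Theta(dT^{1/3}\log^{4/3}T)$ whenever $T\ge d^4$. The two notions therefore differ by an unbounded factor even with two arms, which does not happen for standard regret.
\end{abstract}

\tableofcontents

\section{Introduction}
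We study online learning with $d\ge2$ arms when every loss vector is charged twice. An adversary chooses $c_1,\dots,c_T\in[-1,1]^d$, and in round $t$ the learner is charged according to the effective loss $g_t:=c_{t-1}+c_t$, where $c_0:=0$. If the learner plays the arms $I_1,\dots,I_T$, its \emph{alternating regret} to arm $i$ is
\[
\Reg(i):=\sum_{t=1}^T(g_{t,I_t}-g_{t,i}).
\]
The definition comes from two-player games in which the players move in turn, so that each action meets two consecutive actions of the opponent \cite{WTP22,CCKPSV23}.

\paragraph{Alternating regret with full information.}
A learner who sees all of $c_{t-1}$ knows one of the two parts of $g_t$ in advance. Cevher et al.~\cite{CCKPSV23} and Hait et al.~\cite{HLLZ25} turned this knowledge into regret $\widetilde O(T^{1/3})$. Tao and Zheng~\cite{TZ26}, and concurrently Zhang~\cite{Z26}, then proved that the optimal bound is $\Theta(\log d)$. The alternation-aware Hedge algorithm (AA-Hedge) of \cite{TZ26} tilts its weights toward the arms that did well under $c_{t-1}$, and the gain from this tilt cancels the usual stability cost. The guarantee holds against an adaptive adversary who sees the learner's mixed strategy. This matters in games, where the opponent reacts to the learner.

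\paragraph{Bandit feedback.}
The tilt uses every coordinate of $c_{t-1}$. Suppose instead that the learner sees only the losses that it pays. In round $t$:
\begin{itemize}
\item[1.] the learner chooses a distribution $x_t\in\Delta_d$;
\item[2.] the adversary, knowing $x_t$ and $I_1,\dots,I_{t-1}$, chooses $c_t$, possibly at random;
\item[3.] the learner draws $I_t\sim x_t$, and observes and pays the two numbers $c_{t-1,I_t}$ and $c_{t,I_t}$.
\end{itemize}
The current draw has to be hidden from the adversary. Otherwise $c_t=e_{I_t}$ forces regret $(1-2/d)T$.

When it chooses $x_t$, the learner now knows a single coordinate of $c_{t-1}$. It cannot even tell whether that coordinate is above or below the others. This leads to our question:
\begin{center}
\emph{how much of the advantage of alternation survives bandit feedback?}
\end{center}
We know of no published bounds for this problem beyond the immediate ones: a standard bandit algorithm run on $g_t$ gives $\widetilde O(\sqrt{dT})$, and full information gives the lower bound $\Omega(\log d)$.

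\subsection{Our results}
There are two usual measures of performance against an adaptive adversary, the \emph{pseudo-regret} $\max_i\E[\Reg(i)]$ and the \emph{expected regret} $\E[\max_i\Reg(i)]$. We write $\Rp(d,T)\le\Rx(d,T)$ for their minimax values. All implicit constants are absolute.

\subsubsection{Optimal alternating regret}
\paragraph{Pseudo-regret.} Our first result covers every number of arms and every horizon.

\begin{theorem}[Minimax alternating pseudo-regret]\label{thm:pseudo}
For all $d\ge2$ and $T\ge1$,
\[
\Rp(d,T)=\begin{cases}
\Theta(T),& T\le d,\\
\Theta(\sqrt{dT}),& d\le T\le d^3,\\
\Theta\bigl(d\,T^{1/3}\log^{2/3}(2T/d^3)\bigr),& T\ge d^3.
\end{cases}
\]
\end{theorem}

Alternation thus gains only a constant factor up to horizon $d^3$, and lowers the exponent of $T$ from $1/2$ to $1/3$ afterwards. For standard regret, bandit feedback costs a factor that depends only on $d$. For alternating regret it costs a power of $T$, even when $d=2$.

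\paragraph{Expected regret.} Competing with the best arm in hindsight is strictly harder.

\begin{theorem}[Minimax expected alternating regret]\label{thm:expected}
For all $d\ge2$ and $T\ge1$, we have $\Rx(d,T)=O(dT^{1/3}\log^{4/3}(2T))$. For $T\ge d^3$, we have $\Rx(d,T)=\Omega(dT^{1/3}\log^{4/3}(2T/d^3))$. In particular,
\[
\Rx(d,T)=\Theta\bigl(d\,T^{1/3}\log^{4/3}T\bigr)\qquad\text{for }T\ge d^4.
\]
\end{theorem}

Both $T^{1/3}$ upper bounds come from Algorithm~\ref{alg:main}. It tilts by a proxy for $c_{t-1}$ that changes sign in every round and is corrected slightly on the observed coordinate. Both lower bounds come from an adversary who computes what the learner has just learned about $c_{t-1}$ and subtracts it from $c_t$.

\subsubsection{Alternating learning dynamics with bandit feedback}
Consider a game with loss matrices $U_1,U_2\in[-1,1]^{d\times d}$, in which the players choose mixed strategies in the order $x_1,y_1,x_2,y_2,\dots$. As in \cite{WL18}, a player observes only the loss of its sampled action against the opponent's mixed strategy. The row player draws $I_t\sim x_t$ and sees coordinate $I_t$ of $U_1y_{t-1}$ and $U_1y_t$, where $y_0:=0$. The column player draws $J_t\sim y_t$ and sees coordinate $J_t$ of $U_2^\top x_t$ and $U_2^\top x_{t+1}$.

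\begin{corollary}[Convergence in two-player games]
Let $\nu:=\frac1{2T}\sum_{t=1}^T(x_t+x_{t+1})\otimes y_t$. If a player uses the algorithm of Theorem~\ref{thm:expected}, then its largest gain from deviating from $\nu$ to a fixed action has expectation at most $O(dT^{-2/3}\log^{4/3}(2T))$, whatever algorithm the opponent uses. If both players use it in a zero-sum game, the same bound holds for the expected duality gap of the marginals of $\nu$.
\end{corollary}
\begin{proof}
For $t\ge1$, take $c_t=U_1y_t$ for the row player and $c_t=U_2^\top x_{t+1}$ for the column player. Neither depends on that player's draw in round $t$. The deviation gain, multiplied by $2T$, exceeds the alternating regret of the player's mixed strategies by at most $2$. That regret has expectation $\E[\max_i\Reg(i)]$. In a zero-sum game, the duality gap is the sum of the two gains.
\end{proof}

Faster rates are known for zero-sum self-play with this type of feedback \cite{WL18}. The point here is that each player's $o(T^{-1/2})$ guarantee needs no cooperation from the opponent.

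\subsection{Further related works}
Our tilt and its quadratic correction are adapted from \cite{TZ26,Z26}. Several other ingredients come from the bandit literature. Wei and Luo~\cite{WL18} predict each arm's loss from its last observation. Bubeck et al.~\cite{BLLW19} bias the learner toward the most recent arm to cancel a stability term; see also \cite{Z26b}. Those works bound standard regret by the path length of the losses. Estimators built from two evaluations of one loss go back to \cite{ADX10}. Bhaskara et al.~\cite{BGIKM23} and Guan~\cite{G26} charge the learner only for the better of two probed arms, and \cite{G26} uses differences between arms so that the resulting surplus pays for stability. Our learner pays for both evaluations.

The Tsallis regularizer is from \cite{AB10,ALT15}. The bonuses in Section~\ref{sec:expected} follow the approach of \cite{ACFS02,LLWZ20,FGMZ20,ZL22}. In the lower bound, the use of geometrically spaced blocks, with an adversary who withdraws a good arm once the learner samples it often, follows Auer and Chiang~\cite{AC16}. The ingredients specific to our problem are the sign-changing proxy in the algorithm and the cancellation of posterior means in the lower bound.

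\section{Alternating pseudo-regret for bandits}\label{sec:upper}
Products, powers and inequalities of vectors are taken coordinatewise. We write $\Var_p$ and $\Cov_p$ for variance and covariance when a coordinate is drawn from $p\in\Delta_d$. The symbol $\E_t$ denotes expectation given $c_1,\dots,c_t$ and $I_1,\dots,I_{t-1}$.

Fix parameters with
\begin{equation}\label{eq:param}
H\ge\max\{2,\log(T/d^3)\},\qquad T^{-1/3}\le\alpha\le d^{-1/2},\qquad 0<\eta\le10^{-5}\alpha,
\end{equation}
and put $\kappa:=1/H$. We use mirror descent on $\mathcal P:=\{p\in\Delta_d:p\ge\alpha^2\one\}$ with the Tsallis regularizer
\[
\psi(p):=-\frac1{\kappa(1-\kappa)}\sum_{i=1}^d(p_i/\alpha)^\kappa
\]
and its Bregman divergence $D_\psi$. With $w(s):=(\alpha/s)^\kappa$, the Hessian of $\psi$ is diagonal with entries $1/(w(p_i)p_i^2)$. The associated pair of dual norms is
\[
\|f\|_p^2:=\sum_iw(p_i)p_i^2f_i^2,\qquad \|v\|_{p,*}^2:=\sum_i\frac{v_i^2}{w(p_i)p_i^2}.
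\]
For $s\in[\alpha^2,1]$ we have $w(s)\le\alpha^{-\kappa}\le\alpha^{-1/2}$ and $sw(s)\le\max\{s,\alpha\}\le1$. In particular, $\|f\|_p^2\le\ip p{f^2}$.

\begin{lemma}[One mirror step]\label{lem:step}
Let $p\in\mathcal P$ and $p'=\argmin_{q\in\mathcal P}\{\eta\ip\ell q+D_\psi(q,p)\}$. Suppose $6\eta\|\ell\|_p\le\alpha^{1/4}$. Then $\|p'-p\|_{p,*}\le3\eta\|\ell\|_p$ and $p'\le\frac32p$. Moreover, every $u\in\mathcal P$ satisfies
\[
\ip\ell{p-u}\le\frac{D_\psi(u,p)-D_\psi(u,p')}\eta+3\eta\|\ell\|_p^2
\qquad\text{and}\qquad D_\psi(u,\one/d)\le3dH.
\]
\end{lemma}
\begin{proof}
Let $n:=\|p'-p\|_{p,*}$ and $\gamma:=\alpha^{1/4}/2$. If $\|q-p\|_{p,*}\le\gamma$, then $|q_i/p_i-1|\le1/2$ for all $i$, so $\nabla^2\psi(q)\succeq\frac49\nabla^2\psi(p)$. Integrating the Hessian from $p$ to $p'$ and using the optimality of $p'$ gives
\[
\tfrac49\,n\min\{n,\gamma\}\le\ip{\nabla\psi(p')-\nabla\psi(p)}{p'-p}\le\eta\ip\ell{p-p'}\le\eta n\|\ell\|_p.
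\]
Since $\frac94\eta\|\ell\|_p<\gamma$, we get $n\le\frac94\eta\|\ell\|_p<\gamma$, which proves the first two claims. Optimality and the three-point identity give $\eta\ip\ell{p'-u}\le D_\psi(u,p)-D_\psi(u,p')$. Together with $\ip\ell{p-p'}\le n\|\ell\|_p$, this proves the third. Finally, $\nabla\psi(\one/d)$ is a multiple of $\one$ and $\psi(u)\le0$, so
\[
D_\psi(u,\one/d)\le-\psi(\one/d)\le2dH(d\alpha)^{-\kappa}\le2dH(T/d^3)^{\kappa/3}\le2e^{1/3}dH\le3dH.\qedhere
\]
\end{proof}

\subsection{The alternation-aware bandit algorithm}
Algorithm~\ref{alg:main} keeps a proxy $m_t$ for $c_{t-1}$. The one-step inequality of AA-Hedge is tight when the new loss is the negative of the old one, so we predict $c_t$ by $-m_t$. The error of this prediction is the \emph{residual}
\[
r_t:=c_t+m_t.
\]
The learner knows a coordinate of $r_t$ whenever it has seen that coordinate of $c_t$. The next proxy is the prediction $-m_t$, corrected by a small multiple of the observed residual. Tilting by this proxy gains order $\alpha\Var_{p_t}(r_t)$ per round, up to an error $O(d\alpha^2)$. We estimate $r_t$ from the difference of its two observed coordinates, so the cost of estimation is governed by the same variance.

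\begin{algorithm}[H]
\caption{Alternation-aware bandit mirror descent}\label{alg:main}
\begin{algorithmic}[1]
\State Set $x_0=p_0=p_1=\one/d$, $m_0=m_1=r_0=z_0=\xi_0=0$, and $I_0=1$.
\For{$t=1,\dots,T$}
\State Set $\xi_t=m_t-\ip{p_t}{m_t}\one$ and $x_t=p_t(\one-\xi_t/4)$.
\State Draw $I_t\sim x_t$ and observe $c_{t-1,I_t}$ and $c_{t,I_t}$.
\State Set $z_t=\min\{1,\alpha/x_{t,I_t}\}\,r_{t,I_t}e_{I_t}$ and $m_{t+1}=z_t-m_t$.
\State Set $\delta_t=r_{t-1,I_t}-r_{t-1,I_{t-1}}$ and $\hat r_t=\delta_te_{I_t}/x_{t,I_t}$.
\State Set $\ell_t=2\hat r_t-z_{t-1}+\frac18(\xi_t^2-\xi_{t-1}^2)-b_t$.
\State Set $p_{t+1}=\argmin_{q\in\mathcal P}\{\eta\ip{\ell_t}q+D_\psi(q,p_t)\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

The bonus $b_t$ is zero for pseudo-regret. To reuse the analysis in Section~\ref{sec:expected}, we allow any bonus with
\begin{equation}\label{eq:bonus}
\|b_t\|_{p_t}\le\|\hat r_t\|_{p_t}+\frac1{12\eta}\|p_t-p_{t-1}\|_{p_{t-1},*}.
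\end{equation}
Write $n_t:=\|\ell_t\|_{p_t}$ and $n_0:=0$.

\begin{lemma}[Feasibility and stability]\label{lem:feasible}
In every round, $m_t\in[-1,1]^d$, $x_t\in\Delta_d$ and $\frac12p_t\le x_t\le\frac32p_t$. The hypothesis of Lemma~\ref{lem:step} holds for $(p_t,\ell_t)$. Moreover,
\begin{align}
|\ip{p_t-p_{t-1}}f|&\le3\eta n_{t-1}\ip{p_{t-1}}{f^2}^{1/2}\quad\text{for all }f\in\mathbb R^d,\label{eq:move}\\
n_t&\le3\|\hat r_t\|_{p_t}+12\alpha+\tfrac12n_{t-1}.\label{eq:rec}
\end{align}
\end{lemma}
\begin{proof}
Each $m_{t+1,i}$ is a convex combination of $-m_{t,i}$ and $c_{t,i}$, so the proxies stay in $[-1,1]^d$. Hence $\xi_t,r_t\in[-2,2]^d$. Since $\ip{p_t}{\xi_t}=0$, the claims on $x_t$ follow. Also $|\delta_t|\le4$, so $\|\hat r_t\|_{p_t}\le8\alpha^{-1/4}$.

We prove the rest by induction, together with the bound $n_t\le72\alpha^{-1/4}$. By \eqref{eq:param}, this bound implies the hypothesis of Lemma~\ref{lem:step}. Round $1$ is trivial because $\ell_1=0$ and $p_1=p_0$. For $t\ge2$, Lemma~\ref{lem:step} for round $t-1$ gives \eqref{eq:move} and $p_t\le3x_{t-1}$.

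The vector $z_{t-1}$ is supported on $i=I_{t-1}$, where $|z_{t-1,i}|\le2$ and $p_{t,i}|z_{t-1,i}|\le6\alpha$. If $p_{t,i}\ge\alpha$, then $w(p_{t,i})\le1$. Otherwise $w(p_{t,i})p_{t,i}^2\le\alpha^2$. In both cases $\|z_{t-1}\|_{p_t}\le6\alpha$. Next,
\[
\xi_t+\xi_{t-1}=z_{t-1}-\ip{p_t}{z_{t-1}}\one+\ip{p_t-p_{t-1}}{m_{t-1}}\one.
\]
As $\|\one\|_{p_t}\le1$, this vector has norm at most $12\alpha+3\eta n_{t-1}$. Using $|\xi_t^2-\xi_{t-1}^2|\le4|\xi_t+\xi_{t-1}|$ and \eqref{eq:bonus}, we obtain
\[
n_t\le3\|\hat r_t\|_{p_t}+12\alpha+\bigl(\tfrac32\eta+\tfrac14\bigr)n_{t-1}.
\]
This gives \eqref{eq:rec}, and then $n_t\le(24+12+36)\alpha^{-1/4}$.
\end{proof}

\subsection{A variance-cancellation proof of the upper bound}
Define $s_t^2:=\Var_{p_t}(r_t)$ and $S:=\E\sum_{t=1}^Ts_{t-1}^2$. The next two lemmas express the cost and the gain in terms of this quantity.

\begin{lemma}[Cost of estimation]\label{lem:cost}
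We have $\E\sum_t\delta_t^2\le\frac{27}4S$ and $Q:=\E\sum_tn_t^2\le2000S+8000d\alpha T$.
\end{lemma}
\begin{proof}
For $t\ge2$, the inequality $x_t\le\frac94p_{t-1}$ gives
\[
\E_t\delta_t^2\le\frac94\sum_jp_{t-1,j}(r_{t-1,j}-r_{t-1,I_{t-1}})^2.
\]
The vectors $p_{t-1}$ and $r_{t-1}$ are fixed before $I_{t-1}$ is drawn from $x_{t-1}\le\frac32p_{t-1}$. Therefore $\E\delta_t^2\le\frac94\cdot\frac32\cdot2\,\E s_{t-1}^2$, which is the first claim.

Next, $\|\hat r_t\|_{p_t}^2\le4w(p_{t,I_t})\delta_t^2$. An arm with $w(p_{t,i})>1$ has $p_{t,i}<\alpha$, and hence $x_{t,i}w(p_{t,i})\le\frac32\alpha$. It follows that $\E\|\hat r_t\|_{p_t}^2\le4\E\delta_t^2+96d\alpha$. By \eqref{eq:rec},
\[
n_t^2\le2(3\|\hat r_t\|_{p_t}+12\alpha)^2+\tfrac12n_{t-1}^2\le36\|\hat r_t\|_{p_t}^2+576\alpha^2+\tfrac12n_{t-1}^2.
\]
Summing gives $Q\le72(27S+96d\alpha T)+1152\alpha^2T\le2000S+8000d\alpha T$.
\end{proof}

\begin{lemma}[Gain from the proxy]\label{lem:gain}
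For $t\ge1$,
\[
\E_t\Cov_{p_t}(r_t,z_t)\ge\alpha s_t^2-4d\alpha^2
\qquad\text{and}\qquad
\E_t\Var_{p_{t+1}}(z_t)\le12d\alpha^2.
\]
\end{lemma}
\begin{proof}
Let $\bar r_t:=r_t-\ip{p_t}{r_t}\one$. Then
\[
\E_t\Cov_{p_t}(r_t,z_t)=\sum_ip_{t,i}\bar r_{t,i}r_{t,i}\min\{x_{t,i},\alpha\}
=\alpha s_t^2-\sum_ip_{t,i}\bar r_{t,i}r_{t,i}(\alpha-x_{t,i})_+.
\]
The first claim follows from $|\bar r_{t,i}r_{t,i}|\le8$ and $p_{t,i}(\alpha-x_{t,i})_+\le2x_{t,i}(\alpha-x_{t,i})_+\le\alpha^2/2$. For the second, $p_{t+1}\le3x_t$ gives $\Var_{p_{t+1}}(z_t)\le3\ip{x_t}{z_t^2}\le12\alpha^2/x_{t,I_t}$, and $\E_t[1/x_{t,I_t}]=d$.
\end{proof}

Let $M:=\sum_{t=1}^T(\hat r_t-\E_t\hat r_t)$ be the vector of accumulated estimation errors.

\begin{theorem}[Regret to a random arm]\label{thm:master}
Assume \eqref{eq:param} and \eqref{eq:bonus}. Let $i^\star$ be an arm, possibly depending on the whole interaction, and put $u:=\alpha^2\one+(1-d\alpha^2)e_{i^\star}\in\mathcal P$. Then
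\[
\E[\Reg(i^\star)]\le\frac{3dH}\eta+7d\alpha^2T+5-\frac\alpha8S+\E\sum_t\ip{b_t}{p_t}+\E\Bigl\langle2M-\sum_tb_t,u\Bigr\rangle.
\]
\end{theorem}
\begin{proof}
We have $\E g_{t,I_t}=\E\ip{g_t}{x_t}$ and $\ip{g_t}{u-e_{i^\star}}\le4d\alpha^2$. So
\begin{equation}\label{eq:smooth}
\E[\Reg(i^\star)]\le\E\sum_t\ip{g_t}{x_t-u}+4d\alpha^2T.
\end{equation}
Since $z_{t-1}=m_{t-1}+m_t$, we have $g_t=r_{t-1}+r_t-z_{t-1}$. Shifting an index and using $\ip{r_T}{x_T-u}\le4$ gives
\begin{equation}\label{eq:shift}
\sum_t\ip{g_t}{x_t-u}\le4+\sum_t\bigl(\ip{r_{t-1}}{x_{t-1}+x_t-2u}-\ip{z_{t-1}}{x_t-u}\bigr).
\end{equation}
We expand both terms with the identity $\ip f{x_t}=\ip f{p_t}-\frac14\Cov_{p_t}(f,m_t)$.

For the first term, note that $\Cov_p(r_{t-1},m_t)=\ip p{\bar r_{t-1}\xi_t}$ for both $p=p_{t-1}$ and $p=p_t$, because in each case one factor is centered. Hence
\begin{align*}
\ip{r_{t-1}}{x_{t-1}+x_t}={}&2\ip{r_{t-1}}{p_t}-\tfrac14\Cov_{p_{t-1}}(r_{t-1},z_{t-1})\\
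&-\ip{p_t-p_{t-1}}{\bar r_{t-1}(\one+\xi_t/4)}.
\end{align*}
By \eqref{eq:move}, the last term has absolute value at most $\frac92\eta n_{t-1}s_{t-1}$.

For the second term, $m_{t-1}=z_{t-1}-m_t$ gives
\begin{align*}
2\Cov_{p_t}(z_{t-1},m_t)&=\Var_{p_t}(z_{t-1})+\Var_{p_t}(m_t)-\Var_{p_t}(m_{t-1})\\
&=\Var_{p_t}(z_{t-1})+\ip{p_t}{\xi_t^2-\xi_{t-1}^2}+\ip{p_t-p_{t-1}}{m_{t-1}}^2.
\end{align*}
By \eqref{eq:move}, the last square is at most $9\eta^2n_{t-1}^2$.

Substitute both expansions into \eqref{eq:shift}. We use $\frac18\sum_t\ip u{\xi_t^2-\xi_{t-1}^2}=\frac18\ip u{\xi_T^2}\le1$ and $\frac92\eta ns+\frac98\eta^2n^2\le3\eta(n^2+s^2)$. The result is
\begin{align*}
\sum_t\ip{g_t}{x_t-u}\le5&+\sum_t\bigl\langle2r_{t-1}-z_{t-1}+\tfrac18(\xi_t^2-\xi_{t-1}^2),\,p_t-u\bigr\rangle\\
&+\sum_t\Bigl(-\tfrac14\Cov_{p_{t-1}}(r_{t-1},z_{t-1})+\tfrac18\Var_{p_t}(z_{t-1})+3\eta(n_{t-1}^2+s_{t-1}^2)\Bigr).
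\end{align*}
Now $\E_t\hat r_t=r_{t-1}-r_{t-1,I_{t-1}}\one$ and $\ip\one{p_t-u}=0$. So the first sum on the right equals
\[
\sum_t\ip{\ell_t+b_t-2(\hat r_t-\E_t\hat r_t)}{p_t-u}.
\]
Lemma~\ref{lem:step} holds on every sample path, and $p_t$ is fixed before $I_t$ is drawn. The expectation of this sum is therefore at most
\[
\frac{3dH}\eta+3\eta Q+\E\sum_t\ip{b_t}{p_t}+\E\Bigl\langle2M-\sum_tb_t,u\Bigr\rangle.
\]
By Lemma~\ref{lem:gain}, the second sum has expectation at most $-\frac\alpha4S+\frac52d\alpha^2T+3\eta(Q+S)$. Finally, Lemma~\ref{lem:cost} and $\eta\le10^{-5}\alpha$ give $6\eta Q+3\eta S\le\frac\alpha8S+\frac12d\alpha^2T$. Combining these bounds with \eqref{eq:smooth} proves the theorem.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:pseudo}]
The regret never exceeds $4T$. For losses in $[0,1]$, the INF algorithm has standard pseudo-regret $O(\sqrt{dT})$ against adaptive adversaries \cite{AB10}. Running it on $(g_t+2\cdot\one)/4$ gives the second bound.

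For the third, take
\[
H=\max\{2,\log(T/d^3)\},\qquad \alpha=(H/T)^{1/3},\qquad \eta=10^{-5}\alpha,\qquad b_t=0.
\]
We claim regret $O(d\alpha^2T)=O(dT^{1/3}H^{2/3})$. This is trivial if $d\alpha^2>1$. Otherwise \eqref{eq:param} holds, and we apply Theorem~\ref{thm:master} to a fixed arm. Then $\E\ip Mu=0$ and $H/\eta=10^5\alpha^2T$, which proves the claim.
\end{proof}

\section{Expected alternating regret}\label{sec:expected}
When $i^\star$ is chosen in hindsight, $\ip Mu$ need not have mean zero. We choose a bonus that offsets the estimation error of every arm with high probability. The price is a learning rate that is smaller by a factor of order $\log T$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:expected}]
Take
\[
H=4\log(2T),\qquad \alpha=(H^2/T)^{1/3},\qquad \eta=10^{-5}\alpha/H,\qquad \lambda=\alpha/500.
\]
We again claim regret $O(d\alpha^2T)$, which is now $O(dT^{1/3}H^{4/3})$. We may assume $d\alpha^2\le1$. Then \eqref{eq:param} holds, $d\le\alpha^{-2}\le T$, and $w\le T^{1/(3H)}\le2$ on $[\alpha^2,1]$. Define
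\[
\rho_{t,i}:=\max_{0\le s\le t}\frac1{p_{s,i}}\in[d,T],\qquad
b_t:=2\lambda p_t\hat r_t^2+\frac{\rho_t-\rho_{t-1}}{24\eta}\ge0.
\]

\emph{Size of the bonus.} Since $p_{t,i}|\hat r_{t,i}|\le8$, the first part of $b_t$ has norm at most $\|\hat r_t\|_{p_t}$. Whenever $\rho_{t,i}>\rho_{t-1,i}$, we have $\rho_{t,i}=1/p_{t,i}$, and so
\begin{equation}\label{eq:rho}
p_{t,i}(\rho_{t,i}-\rho_{t-1,i})=1-\frac{\rho_{t-1,i}}{\rho_{t,i}}\le\min\Bigl\{1-\frac{p_{t,i}}{p_{t-1,i}},\ \log\frac{\rho_{t,i}}{\rho_{t-1,i}}\Bigr\}.
\end{equation}
As $w\le2$, this gives $\|\rho_t-\rho_{t-1}\|_{p_t}\le2\|p_t-p_{t-1}\|_{p_{t-1},*}$. Thus \eqref{eq:bonus} holds. By \eqref{eq:rho} and Lemma~\ref{lem:cost},
\begin{equation}\label{eq:bcost}
\E\sum_t\ip{b_t}{p_t}\le8\lambda\,\E\sum_t\delta_t^2+\frac{d\log T}{24\eta}\le\frac\alpha8S+\frac{d\log T}{24\eta}.
\end{equation}

\emph{Estimation error.} For an arm $i$ and an integer $0\le j\le\lceil\log_2T\rceil$, let
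\[
X_t:=\lambda2^{-j}\hat r_{t,i}\,\mathbb I\{p_{t,i}\ge2^{-j}\}.
\]
Then $|X_t|\le8\lambda\le1/2$. The inequality $e^{x-x^2}\le1+x$ for $x\ge-1/2$ gives $\E_t\exp(X_t-X_t^2-\E_tX_t)\le1$. There are at most $dT\le T^2$ pairs $(i,j)$. By Markov's inequality and a union bound, with probability at least $1-T^2e^{-H}$ all of them satisfy
\[
\sum_t(X_t-\E_tX_t)\le\sum_tX_t^2+H.
\]
On this event, take $j=\lceil\log_2\rho_{T,i}\rceil$. Then $2^{-j}\le p_{t,i}$ for all $t\le T$, so
\[
M_i\le\lambda\sum_tp_{t,i}\hat r_{t,i}^2+\frac{2H\rho_{T,i}}\lambda.
\]
Since $4H/\lambda\le1/(24\eta)$ and $\rho_{0,i}=d$, we get $2M_i-\sum_tb_{t,i}\le d/(24\eta)$ for every $i$. Off the event, we use $2M_i\le2T(8T+4)\le24T^2$. Hence
\[
\E\Bigl\langle2M-\sum_tb_t,u\Bigr\rangle\le\frac d{24\eta}+24T^4e^{-H}\le\frac d{24\eta}+2.
\]
Apply Theorem~\ref{thm:master} to the best arm in hindsight. With \eqref{eq:bcost}, it gives
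\[
\E[\max_i\Reg(i)]\le\frac{4dH}\eta+7d\alpha^2T+7=O(d\alpha^2T).\qedhere
\]
\end{proof}

\section{Matching lower bounds}
Both lower bounds follow from one statement. In it, $K$ is a number of blocks, $L$ is their length, and $\Lambda R$ is the regret that we extract from each arm in each block, up to a constant.

\begin{theorem}[Parametrized lower bound]\label{thm:lower}
Let $K,L$ be positive integers with $KL<T$, and let $R,\Lambda\ge1$ satisfy
\begin{equation}\label{eq:cond}
L\ge\Lambda R^3\qquad\text{and}\qquad L\ge2200\cdot9^Ke^\Lambda dK\Lambda R^2.
\end{equation}
Then $\Rx(d,T)\ge10^{-5}(d-1)K\Lambda R$. If $\Lambda=1$, the same bound holds for $\Rp(d,T)$.
\end{theorem}

\paragraph{Proof overview.}
One arm is safe. The others are worse by $\Delta$ on average and carry noise of size $\sigma$. Checking that such an arm has not turned good takes $\sigma^2/\Delta^2$ pulls and costs $R=\sigma^2/\Delta$. Against independent noise, the learner would recover this cost by repeating arms whose last loss was low. Our adversary prevents this by subtracting the learner's posterior mean of the noise from the next loss.

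The subtracted amounts accumulate as a debt that changes sign in every round. To keep the losses bounded, the adversary sometimes has to discharge debt by making the arm worse. Noise shared by all arms keeps the debt small: the posterior mean then has size $\sigma^2$, and the discharge is of order $\sigma^4$ per pull. A good arm keeps its lead $\Delta L$ as long as $\sigma^4\cdot\sigma^2/\Delta^2\lesssim\Delta L$, that is, $R^3\lesssim L$. Repeating the construction at $K$ noise scales gives the factor $\log^{2/3}$. For expected regret, each check must also fail with probability at most about $e^{-\Lambda}$, which gives a second factor $\log^{2/3}$.

\subsection{An adversary who cancels the learner's information}
\paragraph{One-round noise.}
Let $W$ have density $f(y)=4\cos^2(2\pi y)$ on $[-1/4,1/4]$. Let $Y\in\{-\sigma,\sigma\}$ be independent of $W$ with mean $\theta$, and write $\Gamma_{\sigma,\theta}(o):=\E[Y\mid W+Y=o]$.

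\begin{lemma}[Properties of the one-round noise]\label{lem:noise}
Let $0<\Delta\le\sigma/8$. If $Y$ has mean $\Delta$, then $\E(\Gamma_{\sigma,\Delta}(W+Y)-\Delta)^2\le160\sigma^4$. Moreover, $|\Gamma_{\sigma,\Delta}-\Gamma_{\sigma,-\Delta}|\le3\Delta$, and the KL divergence between the laws of $Y$ with means $\Delta$ and $-\Delta$ is at most $5\Delta^2/\sigma^2$.
\end{lemma}
\begin{proof}
Let $q:=\PP(Y=\sigma)$, $f_\pm(o):=f(o\mp\sigma)$ and $\bar f:=qf_++(1-q)f_-$. Bayes' rule gives
\[
\Gamma_{\sigma,\Delta}-\Delta=2\sigma q(1-q)(f_+-f_-)/\bar f.
\]
By Cauchy--Schwarz, $\bar f\ge q(1-q)(\sqrt{f_+}+\sqrt{f_-})^2$. The second moment is therefore at most
\[
\sigma^2\int\bigl(\sqrt{f_+}-\sqrt{f_-}\bigr)^2\le4\sigma^4\int\bigl((\sqrt f)'\bigr)^2=16\pi^2\sigma^4\le160\sigma^4.
\]
Next, $\Gamma_{\sigma,\theta}=\sigma\tanh(\artanh(\theta/\sigma)+\frac12\log(f_+/f_-))$, with $\tanh(\pm\infty)=\pm1$. Since $\tanh$ is $1$-Lipschitz, the difference in the second claim is at most $2\sigma\artanh(\Delta/\sigma)\le3\Delta$. Finally, the KL divergence is at most the $\chi^2$ divergence, which equals $4\Delta^2/(\sigma^2-\Delta^2)$.
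\end{proof}

\paragraph{Block construction.}
For $k\in[K]$, block $k$ consists of the rounds $(k-1)L<t\le kL$. Its parameters are
\[
\sigma_k:=3^{k-K}/8,\qquad \Delta_k:=\sigma_k^2/R\le\sigma_k/8.
\]
(In this section $\Delta_k$ always denotes this gap.) Rounds after $KL$ belong to no block and use the parameters of block $K$. Draw independent copies $W_t$ of $W$, and independent variables $Y_{t,i}\in\{\pm\sigma_k\}$ with mean $\Delta_k$ for $i<d$. Arm $d$ is the safe arm, with $Y_{t,d}:=0$. Put $W_0:=0$ and $Y_0:=0$. The \emph{base adversary} plays
\[
c_{t,i}:=W_t+Y_{t,i}+a_{t,i}.
\]
The debts start at $a_1:=0$, and $a_{t,d}:=0$ throughout. After seeing $I_t$, the adversary sets, for $i<d$,
\begin{equation}\label{eq:debt}
\begin{aligned}
\mu_{t,i}&:=\mathbb I\{I_t=i\}\bigl(\Gamma_{\sigma_k,\Delta_k}(W_t+Y_{t,i})-\Delta_k\bigr),\\
a_{t+1,i}&:=\max\{-a_{t,i}-\mu_{t,i},\,-1/4\}.
\end{aligned}
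\end{equation}
The \emph{discharge} is $v_{t,i}:=a_{t+1,i}+a_{t,i}+\mu_{t,i}\ge0$. Since $|\mu_{t,i}|\le1/4$, the debts lie in $[-1/4,1/2]$ and the losses lie in $[-1,1]$.

Fix a learner. Let $\G_t$ be generated by its random seed and by the values $W_{s-1}+Y_{s-1,I_s}$ and $W_s+Y_{s,I_s}$ for $s\le t$. By induction, the observations through round $t$, the debt $a_{t+1}$ and the arm $I_{t+1}$ are $\G_t$-measurable. Among the generators of $\G_t$, only $W_t+Y_{t,I_t}$ involves $(W_t,Y_t)$. The others are independent of $(W_t,Y_t)$ and determine $I_t$. Hence, for $i<d$,
\begin{equation}\label{eq:post}
\E[Y_{t,i}\mid\G_t]=\E Y_{t,i}+\mu_{t,i},\qquad \E[\mu_{t,i}\mid\G_{t-1}]=0.
\end{equation}
Let $N_{i,k}$ be the number of pulls of arm $i$ in block $k$, and let $B_{t,i}:=\sum_{s\le t}a_{s,i}$.

\begin{lemma}[Cost of the algorithm]\label{lem:algcost}
Against the base adversary, $\E[\Reg(d)]\ge\sum_{i<d}\sum_{k\le K}\Delta_k\E N_{i,k}$.
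\end{lemma}
\begin{proof}
For $i<d$, with $v_0:=0$, equation \eqref{eq:post} gives
\begin{equation}\label{eq:excess}
\E[g_{t,i}-g_{t,d}\mid\G_{t-1}]=\E Y_{t-1,i}+\E Y_{t,i}+v_{t-1,i}\ge\E Y_{t,i}>0.
\end{equation}
Multiply by the $\G_{t-1}$-measurable indicator of $\{I_t=i\}$, take expectations, and sum over $i$ and $t$.
\end{proof}

\begin{lemma}[Cost of the debt]\label{lem:debt}
Against the base adversary, for $i<d$ and $k\in[K]$,
\[
\E\max_{t\le kL}B_{t,i}\le1+320R^2\sum_{j\le k}\Delta_j^2\,\E N_{i,j}.
\]
\end{lemma}
\begin{proof}
We omit the index $i$ from $a,\mu,v,B$. By Lemma~\ref{lem:noise} and $\sigma_j^4=R^2\Delta_j^2$,
\[
V:=\E\sum_{t\le kL}\mu_t^2\le160R^2\sum_{j\le k}\Delta_j^2\,\E N_{i,j}.
\]
If $v_t=0$, then $a_{t+1}=-(a_t+\mu_t)$. If $v_t>0$, then $a_{t+1}=-1/4$ and $a_t+\mu_t=v_t+1/4$. In both cases $a_{t+1}^2\le(a_t+\mu_t)^2-v_t/2$. Since $\E[a_t\mu_t]=0$, summing gives $\E\sum_{t\le kL}v_t\le2V$. Finally, $2B_t=a_t+\sum_{s<t}(v_s-\mu_s)$. Doob's $L^2$ inequality for the martingale $\sum_s\mu_s$ now yields
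\[
2\,\E\max_{t\le kL}B_t\le\tfrac12+2V+2\sqrt V\le2+4V.\qedhere
\]
\end{proof}

\subsection{Hiding a good arm}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\varepsilon:=10^{-5}$. We may assume that $\E[\Reg(d)]\le\varepsilon(d-1)K\Lambda R$ against the base adversary, since otherwise we are done. As $\Delta_{k+1}=9\Delta_k$, Lemma~\ref{lem:algcost} gives
\[
\sum_{i<d}\sum_{k\le K}\frac1{\Delta_k}\sum_{j\le k}\Delta_j^2\,\E N_{i,j}\le\frac98\sum_{i<d}\sum_{j\le K}\Delta_j\E N_{i,j}\le2\varepsilon(d-1)K\Lambda R.
\]
So we can fix an arm $i<d$ and a block $k$ with
\begin{equation}\label{eq:pair}
\sum_{j\le k}\Delta_j^2\,\E N_{i,j}\le2\varepsilon\Lambda R\Delta_k.
\end{equation}
Put $A:=\Delta_kL$ and $N_\star:=\Lambda R/\Delta_k$. The second condition in \eqref{eq:cond} gives
\begin{equation}\label{eq:A}
A\ge\Delta_1L\ge300e^\Lambda dK\Lambda R.
\end{equation}
Consider the event
\[
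F:=\Bigl\{N_{i,k}<N_\star\ \text{ and }\ \max_{t\le kL}B_{t,i}\le A/8\Bigr\}\in\G_{kL}.
\]
By \eqref{eq:pair}, $\E N_{i,k}\le2\varepsilon N_\star$. By Lemma~\ref{lem:debt} and $\Lambda R^3\le L$, we have $\E\max_{t\le kL}B_{t,i}\le1+640\varepsilon A$. This maximum is nonnegative because $B_{1,i}=0$. Markov's inequality gives
\[
\PP(F)\ge1-2\varepsilon-5120\varepsilon-8/A\ge0.9.
\]

\emph{Change of measure.} Let $\PP'$ and $\E'$ refer to the same construction, except that $Y_{t,i}$ has mean $-\Delta_k$ in block $k$. The rule \eqref{eq:debt} is unchanged. Condition on the learner's seed and on all the variables whose law is unchanged. Through round $kL$, the observations then depend only on the modified variables that the learner queries, and each pull of arm $i$ in block $k$ queries at most two of them. The chain rule, data processing and Lemma~\ref{lem:noise} give
\[
\KL\bigl(\PP|_{\G_{kL}}\,\big\|\,\PP'|_{\G_{kL}}\bigr)\le2\,\E N_{i,k}\cdot\frac{5\Delta_k}R\le20\varepsilon\Lambda.
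\]
By data processing again, the left side is at least $\PP(F)\log(1/\PP'(F))-\log2$. This gives the first bound below, and Pinsker's inequality gives the second:
\begin{equation}\label{eq:F}
\PP'(F)\ge\tfrac14e^{-\Lambda},\qquad\text{and}\qquad \PP'(F)\ge\tfrac78\ \text{ if }\Lambda=1.
\end{equation}

\emph{The stopped adversary.} Let $\tau$ be the first round $t$ at which one of the following holds: $t=kL$; or $B_{t,i}>A/8$; or arm $i$ has been pulled at least $N_\star$ times in block $k$. On $F$ we have $\tau=kL$. Our second adversary follows $\PP'$ through round $\tau$ and plays $c_t=0$ afterwards. This is allowed, because $\{t\le\tau\}$ is determined by the arms and debts of rounds before $t$. This event also belongs to $\G_{t-1}$. From now on, $\Reg$ refers to the stopped game, which agrees with the unstopped one through round $\tau$.

\emph{Regret to the safe arm.} For $t\le kL$, passing from $\PP$ to $\PP'$ changes the conditional mean in \eqref{eq:excess} only for arm $i$ in block $k$. There the mean of $Y_{t,i}$ drops by $2\Delta_k$, and the posterior mean of $Y_{t-1,i}$ drops by at most $3\Delta_k$ by Lemma~\ref{lem:noise}. At most $N_\star+1$ such pulls occur by round $\tau$. Round $\tau+1$ contributes at least $-2$, and later rounds contribute nothing. Thus
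\begin{equation}\label{eq:safe}
\E'[\Reg(d)]\ge-5\Delta_k(N_\star+1)-2\ge-8\Lambda R.
\end{equation}

\emph{Lead of the hidden arm.} Since $\tau<T$, each of $c_1,\dots,c_\tau$ is charged twice. So
\[
D:=\Reg(i)-\Reg(d)=-2\sum_{t\le\tau}Y_{t,i}-2B_{\tau,i}.
\]
Let $Z:=\sum_{t\le\tau}(Y_{t,i}-\E'Y_{t,i})$. This is a stopped martingale, so $\E'Z=0$ and
\[
\E'Z^2\le L\sum_{j\le k}\sigma_j^2\le\tfrac98RA.
\]
The means $\E'Y_{t,i}$ sum to at most $A/8$ over the blocks before $k$. In block $k$ they are negative and sum to $-A$. Also $B_{\tau,i}\le A/8+1/2\le A/4$. Therefore
\begin{equation}\label{eq:D}
D\ge2A\,\mathbb I\{F\}-\tfrac34A-2Z.
\end{equation}

If $\Lambda=1$, then \eqref{eq:F} and \eqref{eq:D} give $\E'D\ge A$. By \eqref{eq:A} and \eqref{eq:safe},
\[
\E'[\Reg(i)]\ge A-8R\ge dKR,
\]
which proves the claim for pseudo-regret.

For general $\Lambda$, Chebyshev's inequality and \eqref{eq:A} give $\PP'(Z>A/2)\le9R/(2A)\le e^{-\Lambda}/8$. By \eqref{eq:F} and \eqref{eq:D}, we then have $D\ge A/4$ with probability at least $e^{-\Lambda}/8$. Hence
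\[
\E'[\max_j\Reg(j)]\ge\E'[\Reg(d)]+\E'[D_+]\ge-8\Lambda R+\frac{Ae^{-\Lambda}}{32}\ge dK\Lambda R.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:pseudo} and~\ref{thm:expected}]
First let $c_t=-e_{i^\star}$ for all $t$, with $i^\star$ uniformly random. Each round contributes at least $\mathbb I\{I_t\ne i^\star\}$ to $\Reg(i^\star)$. With probability at least $1/2$, the learner misses $i^\star$ in all of the first $\min\{T,\lfloor d/2\rfloor\}$ rounds. So $\Rp(d,T)=\Omega(\min\{T,d\})$. As $\Rx\ge\Rp$, this suffices for both theorems when $T\le60000d$.

For $T>60000d$, apply Theorem~\ref{thm:lower} with
\[
K=\Lambda=1,\qquad L=T-1,\qquad R=\min\bigl\{L^{1/3},\sqrt{L/(60000d)}\bigr\}.
\]
It gives $\Rp(d,T)=\Omega(\min\{dT^{1/3},\sqrt{dT}\})$. This suffices whenever $T/d^3$ is at most an absolute constant.

Finally, suppose $T/d^3$ exceeds a large absolute constant. Take
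\[
K=\Bigl\lfloor\frac{\log(T/d^3)}{12}\Bigr\rfloor,\qquad \Lambda\in\{1,K\},\qquad L=\Bigl\lfloor\frac{T-1}K\Bigr\rfloor\ge\frac T{2K},\qquad R=(L/\Lambda)^{1/3}.
\]
The first condition in \eqref{eq:cond} holds with equality, and the second becomes $R\ge2200\cdot9^Ke^\Lambda dK$. It holds for large $K$, because $R\ge de^{4K}/(2K^2)^{1/3}$ and $e^4>9e$. Theorem~\ref{thm:lower} gives the bound $\Omega(dT^{1/3}(K\Lambda)^{2/3})$. The choice $\Lambda=1$ completes Theorem~\ref{thm:pseudo}, and the choice $\Lambda=K$ completes Theorem~\ref{thm:expected}.
\end{proof}

\section{Conclusion}
Against an adaptive adversary, bandit feedback raises the optimal alternating regret from $\Theta(\log d)$ to a power of the horizon. Alternation starts to help at $T=d^3$. For $T\ge d^4$, the optimal pseudo-regret is $\Theta(dT^{1/3}\log^{2/3}T)$ and the optimal expected regret is $\Theta(dT^{1/3}\log^{4/3}T)$. Our pseudo-regret bounds match for all $d$ and $T$. For expected regret, we have not determined the logarithmic factors when $T\le d^{3+o(1)}$. Our lower bound construction needs an adversary who sees the learner's past arms.

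\end{document}
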